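# Analog Gradient Aggregation at a Fixed SNR: The Exact Dimension-Free Convergence Exponent for Strongly Convex Losses With Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

***Abstract*—In analog gradient aggregation (AGA) with data-aware power scaling, clients with identical losses on a static channel deliver the gradient in Gaussian noise at a fixed signal-to-noise ratio (SNR) $s$. This article determines how fast any server can learn from such observations. We consider smooth, strongly convex losses with condition number $\kappa>1$ and Lipschitz Hessians, in the worst case over the model dimension. The number of rounds needed for accuracy $\varepsilon$ is shown to be $(1+o(1))\ln(1/\varepsilon)/E(\kappa,s)$, where $E(\kappa,s)$ is the value of an explicit linear program over subharmonic functions. This exponent tends to the Shannon capacity as $\kappa\to1$ and to the Chebyshev exponent as $s\to\infty$. Time-invariant filters built from conformal maps approach it, and no adaptive, nonlinear, or randomized server exceeds it. For high-dimensional Gaussian least squares with parameter-to-sample ratio $\gamma<1$, the optimal contraction factor of the squared error is exactly $(1+s\gamma)/(1+s)$, and an explicit two-step update approaches it.**

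***Index Terms*—Analog gradient aggregation, convergence exponent, federated learning (FL), Hele-Shaw flow, lower bounds, over-the-air transmission.**

## I. Introduction

Over-the-air transmission lets the clients of a federated learning (FL) system share one radio resource, because the channel adds their gradients. The channel also adds noise, and with a fixed transmit gain the convergence guarantees contain an error floor [2], [3].

Guo, Liu, and Lau [1] proposed rescaling the transmit power in every round according to the local gradient norms. When the local gradients agree, the noise then shrinks with the gradient, and the signal-to-noise ratio (SNR) $s$ does not decay during training. Put $\zeta=s/(1+s)$. For an $L$-smooth, $\mu$-strongly convex loss with $\kappa=L/\mu$, their learning rate $\zeta/L$ contracts the expected optimality gap by a factor $1-\zeta/\kappa$ per round. Their aim was fast convergence, and their work leaves open the fastest convergence that this transceiver permits.

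Several lines of work bear on this question. Momentum methods for multiplicative noise improve the factor to $1-\zeta/\sqrt\kappa$ [4], [5]. Predetermined learning rates alone cannot achieve a $\sqrt\kappa$ dependence, even without noise [6]. The exact answer is known at two extremes. Without noise, the optimal rate on quadratics is the Chebyshev rate, given by a Green function [7], [8]. For $\kappa=1$, the problem reduces to feedback communication, and the update in [1] is the Schalkwijk–Kailath iteration [9].

The available lower bounds between these extremes concern other models. Those in [10], [11] address sublinear rates with stochastic gradients. Those in [12] use specially chosen compressors instead of Gaussian noise. The sharp rates in [13] concern a digital link with error compensation at the worker. To our knowledge, no published result gives the optimal rate for the transceiver of [1] at finite SNR and $\kappa>1$.

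The contributions of this article are as follows.

1) *Exact Convergence Exponent:* At every fixed SNR, we determine the optimal dimension-free exponent for smooth, strongly convex losses with Lipschitz Hessians. We also determine it for high-dimensional quadratics with a prescribed regular spectral distribution.
2) *Server Design:* We show that the exponent is approached by a time-invariant filter of the received gradients. The filter comes from the Riemann map of a Hele-Shaw domain.
3) *Converse for Arbitrary Servers:* We turn any run of any server into a feasible point of the linear program that defines the exponent. This converse needs only a bound on the average SNR, so it also covers fading and power control.
4) *Closed Forms:* We solve Gaussian least squares explicitly. It follows that, for $\kappa\ge2$, the optimal dimension-free exponent has order $\zeta/\sqrt\kappa$, with or without a Lipschitz Hessian.

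Several tools come from earlier work. Iterations based on conformal maps are classical in noiseless linear algebra [14]. The relation between an SNR limit and an $H^2$ norm comes from control theory [15]. Rotational symmetry was used in [16] to reduce adaptive algorithms to Krylov methods. The Hele-Shaw theorem that we apply is due to Hedenmalm and Shimorin [17].

Section II gives the model, and Section III states the main results. Sections IV and V develop the design and the converse. Section VI treats examples, and Section VII concludes. Throughout, $dA$ is planar area, $\widehat{\mathbb C}$ is the Riemann sphere, $\|\cdot\|_F$ is the Frobenius norm, and $\ln^+=\max\{\ln,0\}$.

## II. Learning Model and Basic Assumptions

### A. Data-Aware Analog Gradient Aggregation

A server and $K$ clients minimize $f=\sum_k d_kf_k$ over $\mathbb R^B$, where the positive weights $d_k$ sum to one. In round $t=0,1,\ldots$, the server broadcasts $\mathbf w_t$. With $\mathbf g_t=\nabla f(\mathbf w_t)$, the transceiver of [1] returns

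$$
\hat{\mathbf g}_t=\mathbf g_t+\sigma_t\boldsymbol\xi_t,\qquad \sigma_t^2=\|\mathbf g_t\|^2/s_t, \tag{1}
$$

where $\boldsymbol\xi_t\sim\mathcal N(0,\mathbf I/B)$ is independent of the past and of $s_t$. By [1, eqs. (10) and (22)], the SNR is

$$
s_t=\frac{2P}{BN_0}\min_k\frac{|\mathbf v_t^H\mathbf h_{k,t}|^2}{d_k^2}\,\frac{\|\mathbf g_t\|^2}{\|\nabla f_k(\mathbf w_t)\|^2}.
$$

Here $P$ is the power limit, $N_0$ is the channel noise variance, $\mathbf h_{k,t}$ is the channel of client $k$, and $\mathbf v_t$ is the receive beamformer.

For identical local losses and a static channel and beamformer, $s_t$ is a constant $s$. If the effective channel gains are bounded below and $\|\nabla f_k\|/\|\nabla f\|$ is bounded above, then $s_t\ge s$ for some $s>0$.

### B. Basic Assumptions

*Assumption 1 (Smoothness and Strong Convexity):* The loss $f$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$. Its minimizer satisfies $\|\mathbf w^*\|\le1$.

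*Assumption 2 (Lipschitz Hessian):* The Hessian of $f$ is $L_2$-Lipschitz in operator norm, for a given $L_2\ge0$.

The case $L_2=0$ is linear regression. We write $I=[\mu,L]$ and $\mathbf e_t=\mathbf w_t-\mathbf w^*$.

### C. Server Rules

A *server rule* chooses $\mathbf w_t$ as any measurable function of private randomness and the observations $(\hat{\mathbf g}_j,\|\mathbf g_j\|)_{j<t}$. Its memory and computation are unlimited. The norms are included because the clients report them in [1].

Fix a failure probability $\beta\in(0,1)$ and let $s_t=s$. The *round complexity* $N(\varepsilon)$ is the least $T$ such that, for every $B$, some server rule achieves

$$
\Pr\{\|\mathbf e_T\|\le\varepsilon\}\ge1-\beta
$$

for all losses satisfying Assumptions 1 and 2.

## III. The Optimal Convergence Exponent

### A. An Extremal Problem

Let $\mathcal V$ be the set of subharmonic functions $V:\mathbb C\to[0,\infty)$ that vanish on $I$ and satisfy $V(z)\le\ln^+|z|+O(1)$. For $\lambda>0$ and a finite measure $\nu$, define the costs

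$$
c_\lambda(V)=\frac{2\lambda^2}{\pi}\int_{\mathbb C}\frac{V(z)}{|z-\lambda|^4}\,dA(z),\qquad c_\nu(V)=\int c_\lambda(V)\,d\nu(\lambda).
$$

The exponents are

$$
E(\kappa,s)=\sup\{V(0):V\in\mathcal V,\ c_\lambda(V)\le s\ \text{ for all }\lambda\in I\}, \tag{2}
$$

$$
E_\nu(s)=\sup\{V(0):V\in\mathcal V,\ c_\nu(V)\le s\}. \tag{3}
$$

By scaling, (2) depends on $I$ only through $\kappa$.

Let $G_I$ be the Green function of $\Omega=\widehat{\mathbb C}\setminus I$ with pole at infinity. The maximum principle gives $V\le G_I$ for every $V\in\mathcal V$. Without the cost constraint, the optimum is therefore the Chebyshev exponent

$$
G_I(0)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$

The set $\mathcal V$ is convex and contains zero, so

$$
E_\nu(as)\le aE_\nu(s)\qquad(a\ge1). \tag{4}
$$

For small $\delta>0$, a small multiple of $\max\{G_I-\delta,0\}$ is feasible in (2) and positive at $0$. Hence $E(\kappa,s)>0$.

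### B. Main Results

**Theorem 1 (Exact Round Complexity):** For every $\kappa>1$, $s\in(0,\infty)$, $L_2\ge0$, and $\beta\in(0,1)$,

$$
\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}=\frac1{E(\kappa,s)}.
$$

The upper bound remains valid whenever $s_t\ge s$ in every round.

Call a finite measure $\nu$ on $I$ *regular* if there is $c>0$ such that $\nu(J)\ge c|J|^2$ for every interval $J\subset I$.

**Theorem 2 (Exact Exponent for a Given Spectrum):** Let $\nu$ be a regular probability measure. Let $\boldsymbol\Lambda_B$ be positive diagonal matrices whose empirical eigenvalue distributions converge to $\nu$ and whose extreme eigenvalues converge to $\mu$ and $L$. Consider

$$
f(\mathbf w)=\tfrac12(\mathbf w-\mathbf w^*)^T\mathbf A(\mathbf w-\mathbf w^*),\qquad \mathbf A=\mathbf O\boldsymbol\Lambda_B\mathbf O^T,
$$

where $\mathbf O$ is orthogonal and $\|\mathbf w^*\|=1$.

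(a) For $0<r<E_\nu(s)$, there are a time-invariant filter and a constant $C$ such that $\mathbb E\|\mathbf e_t\|^2\le Ce^{-2rt}$ for all $t$. This holds for all large $B$, all $\mathbf O$ and $\mathbf w^*$, and all SNRs $s_t\ge s$.

(b) Let $\mathbf O$ and $\mathbf w^*$ be independent and uniformly distributed. There is $C=C(\nu,s)$ such that, for every $T\ge1$,

$$
\lim_{B\to\infty}\ \sup_{\text{server rules}}\ \Pr\Big\{\|\mathbf e_T\|<e^{-TE_\nu(s)-C\sqrt T},\ \ \sum_{t<T}s_t\le sT\Big\}=0.
$$

Here $s_t\in(0,\infty)$ may depend on past observations and on any randomness independent of $\mathbf O$, $\mathbf w^*$, and the noise vectors.

Both theorems are proved in Section V-C.

## IV. Server Design by Conformal Mapping

### A. From a Domain to a Model Update

Call a Jordan domain $D\subset\widehat{\mathbb C}$ *admissible* if it has a real-analytic boundary, is symmetric about the real axis, contains $0$ and $\infty$, and has closure disjoint from $I$. Let $G_D\in\mathcal V$ be its Green function with pole at infinity, extended by zero. Put $\rho=e^{-G_D(0)}$.

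Let $\psi$ map the unit disc conformally onto $D$, with $\psi(0)=\infty$ and $\psi(\rho)=0$. Define the update by

$$
-\frac1{\psi(\rho x)}=\sum_{j\ge1}\eta_jx^j,\qquad
\mathbf w_t=\mathbf w_0-\sum_{j=1}^t\eta_j\hat{\mathbf g}_{t-j}. \tag{5}
$$

The coefficients are real by symmetry. The next lemma interprets $G_D(0)$ as the exponent of this update and the cost of $G_D$ as the SNR it needs.

**Lemma 1 (Convergence of the Filter):** Let $D$ be admissible, let $I'\subset(0,\infty)$ be a compact interval disjoint from $\overline D$, and let $0<\theta<1$. There are $\delta,C>0$, depending only on $D$, $I'$, and $\theta$, with the following property.

Let $\mathbf A$ be symmetric with spectrum in $I'$, and suppose its empirical eigenvalue distribution $\nu_{\mathbf A}$ satisfies $c_{\nu_{\mathbf A}}(G_D)\le\theta^2s$. Run (5) with $\hat{\mathbf g}_t=\mathbf g_t+\sigma_t\boldsymbol\xi_t$, where

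$$
\mathbf g_t=\mathbf A\mathbf e_t+\boldsymbol\Delta_t,\qquad \|\boldsymbol\Delta_t\|\le\delta\|\mathbf A\mathbf e_t\|,\qquad \sigma_t^2\le\|\mathbf g_t\|^2/s,
$$

and $\boldsymbol\Delta_t$ and $\sigma_t$ are determined before $\boldsymbol\xi_t$ is drawn. Then

$$
\sum_{t\ge0}\rho^{-2t}\,\mathbb E\|\mathbf e_t\|^2\le C\,\mathbb E\|\mathbf e_0\|^2.
$$

*Proof:* See Appendix A. ∎

### B. The Optimal Domain

The optimization in (3) ranges over all of $\mathcal V$, whereas (5) needs the Green function of a simply connected domain. The next lemma shows that this restriction loses nothing.

**Lemma 2 (Optimal Domain):** Let $\nu$ be regular and $0<r<G_I(0)$. There is an admissible $D$ with $G_D(0)=r$ such that $G_D$ is the unique minimizer of $c_\nu$ over

$$
\mathcal V_r=\{V\in\mathcal V:V(0)\ge r\}.
$$

*Proof:* See Appendix B. ∎

For Theorem 1, one domain must serve every spectrum.

**Lemma 3 (Unknown Spectrum):**

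(a) If $0<r<E(\kappa,s)$, some admissible $D$ satisfies $G_D(0)=r$ and $\max_{\lambda\in I}c_\lambda(G_D)<s$.

(b) If $r>E(\kappa,s)$, some regular probability measure $\nu$ satisfies $E_\nu(s)\le r$.

*Proof:* See Appendix C. ∎

## V. Converse for Arbitrary Server Rules

### A. Directions That the Server Has Not Observed

Consider the setting of Theorem 2(b), with $B>2T$. Recursively put

$$
\mathcal M_t=\operatorname{span}\{\mathbf u_j,\hat{\mathbf g}_j:j<t\}.
$$

Here $\mathbf u_t\perp\mathcal M_t$ is a unit vector, chosen measurably from the server's information, such that $\mathbf w_t\in\mathcal M_t+\mathbb R\mathbf u_t$. Let

$$
\mathcal S=\{\mathbf w^*,\boldsymbol\xi_0,\ldots,\boldsymbol\xi_{T-1},\mathbf u_0,\ldots,\mathbf u_T\}.
$$

**Lemma 4 (Approximate Orthogonality):** Fix $T$ and $\delta\in(0,1)$. With probability tending to one as $B\to\infty$, uniformly over server rules,

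$$
\Big\|\sum_{\mathbf v\in\mathcal S}q_{\mathbf v}(\mathbf A)\mathbf v\Big\|^2\ge(1-\delta)\sum_{\mathbf v\in\mathcal S}\int q_{\mathbf v}^2\,d\nu \tag{6}
$$

holds simultaneously for all real polynomials $q_{\mathbf v}$ of degree at most $T+1$.

*Proof:* See Appendix D. ∎

Because (6) is simultaneous, the polynomials may depend arbitrarily on the run.

### B. The SNR Needed for a Given Accuracy

The following matrix inequality is the main step of the converse.

**Lemma 5 (Power Inequality):** Let $\nu$ be a regular probability measure, $T\ge1$, and $S\ge1$. Let $\mathbf Q$ be a real strictly lower triangular matrix and $\mathbf b$ a real vector, both indexed by $0,\ldots,T$. Put $\mathbf R(z)=(\mathbf I+z\mathbf Q)^{-1}$. If

$$
\int\lambda^2\big(\|\mathbf R(\lambda)\mathbf b\|^2+\|\mathbf R(\lambda)\mathbf Q\|_F^2\big)\,d\nu(\lambda)\le S, \tag{7}
$$

then, with $C$ depending only on $\nu$,

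$$
|b_T|\le CST^4\exp\Big\{T\,E_\nu\Big(\frac{(\sqrt S+1)^2}{T}\Big)\Big\}.
$$

*Proof:* See Appendix E. ∎

### C. Proofs of the Main Results

*Proof of Theorem 2(a):* Scale down a feasible function in (3) to obtain $V(0)=r$ and $c_\nu(V)<s$. Lemma 2 gives an admissible $D$ with $G_D(0)=r$ and $c_\nu(G_D)<s$. The function $\lambda\mapsto c_\lambda(G_D)$ is continuous on a neighborhood of $I$. Hence Lemma 1 applies for all large $B$, with fixed $I'$ and $\theta$, $\boldsymbol\Delta_t=0$, and $\mathbf w_0=0$. ∎

*Proof of Theorem 2(b):* Take $\delta=1/(2\sqrt T)$, and consider a run on which (6) holds and $\sum_{t<T}s_t\le sT$. By construction, there is a strictly lower triangular matrix $\mathbf P$, depending on the run, such that

$$
\mathbf w_t=-\sum_{j<t}P_{tj}\hat{\mathbf g}_j+\mathbf a_t,\qquad \mathbf a_t\in\operatorname{span}\{\mathbf u_0,\ldots,\mathbf u_t\}.
$$

The entries of $\mathbf W(z)=(\mathbf I+z\mathbf P)^{-1}$ are polynomials of degree at most $T$. Substituting $\hat{\mathbf g}_j=\mathbf A\mathbf e_j+\sigma_j\boldsymbol\xi_j$ and solving gives

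$$
\mathbf e_t=\sum_iW_{ti}(\mathbf A)\Big(-\mathbf w^*-\sum_{j<i}P_{ij}\sigma_j\boldsymbol\xi_j+\mathbf a_i\Big).
$$

Apply (6) to $\mathbf g_t=\mathbf A\mathbf e_t$ and discard the nonnegative terms belonging to the $\mathbf u_j$. With $\mathbf 1$ the all-ones vector,

$$
\|\mathbf g_t\|^2\ge(1-\delta)\int\lambda^2\Big([\mathbf W(\lambda)\mathbf 1]_t^2+\sum_{j<T}[\mathbf W(\lambda)\mathbf P]_{tj}^2\,\sigma_j^2\Big)d\nu. \tag{8}
$$

The polynomial $[\mathbf W(z)\mathbf 1]_t$ equals one at zero, and $\nu$ has infinite support. Thus every $\mathbf g_t$ is nonzero.

No transmission occurs at time $T$, so we may define $\sigma_T=\|\mathbf g_T\|$. Set

$$
\boldsymbol\Sigma=\operatorname{diag}(\sigma_0,\ldots,\sigma_T),\qquad \mathbf Q=\boldsymbol\Sigma^{-1}\mathbf P\boldsymbol\Sigma,\qquad \mathbf b=\boldsymbol\Sigma^{-1}\mathbf 1.
$$

Dividing (8) by $\sigma_t^2$ and summing over $t$ gives (7) with $S=(sT+1)/(1-\delta)$. Since $(\sqrt S+1)^2=sT+O(\sqrt T)$, Lemma 5 and (4) give

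$$
1/\|\mathbf g_T\|=b_T\le\exp\{TE_\nu(s)+O(\sqrt T)\}.
$$

Finally, $\|\mathbf g_T\|\le2L\|\mathbf e_T\|$ for large $B$. Lemma 4 completes the proof. ∎

*Proof of Theorem 1:* For the lower bound, fix $r>E(\kappa,s)$ and take $\nu$ from Lemma 3(b). Place the entries of $\boldsymbol\Lambda_B$ at the quantiles of $\nu$. The resulting quadratics satisfy Assumptions 1 and 2. By Theorem 2(b), a guarantee at time $T\ge1$ that holds in every dimension requires $\varepsilon\ge e^{-rT-C\sqrt T}$. Therefore

$$
\liminf_{\varepsilon\to0}N(\varepsilon)/\ln(1/\varepsilon)\ge1/r.
$$

For the upper bound, fix $0<r<E(\kappa,s)$ and take $D$ from Lemma 3(a). Let $\delta$ and $C$ be given by Lemma 1 with $I'=I$ and $\theta^2=\max_{\lambda\in I}c_\lambda(G_D)/s$. Put $\mathbf A=\nabla^2f(\mathbf w^*)$ and $a=2\delta\mu/(1+L_2)$. Whenever $\|\mathbf e_t\|\le a$,

$$
\|\mathbf g_t-\mathbf A\mathbf e_t\|\le\tfrac12L_2\|\mathbf e_t\|^2\le\delta\|\mathbf A\mathbf e_t\|.
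$$

Start from zero and run $T_0$ rounds with learning rate $\zeta/L$. Since $s_t\ge s$, smoothness shows that each round decreases $f$ in conditional expectation by at least $\zeta\|\mathbf g_t\|^2/(2L)$. Strong convexity then gives $\mathbb E\|\mathbf e_{T_0}\|^2\le\kappa(1-\zeta/\kappa)^{T_0}$. Choose $T_0$ so that this is at most $\beta a^2/C$. Then reset the clock and run (5).

Consider an auxiliary run that agrees with the true run until $\|\mathbf e_t\|$ first exceeds $a$, and uses $\boldsymbol\Delta_t=0$ and $\sigma_t=0$ from that round on. Lemma 1 applies to it. By Markov's inequality, with probability at least $1-\beta$ it satisfies $\|\mathbf e_t\|\le ae^{-rt}$ for all $t$. On this event the two runs coincide.

Neither $T_0$ nor $a$ depends on $B$, $f$, or $\varepsilon$. Hence

$$
\limsup_{\varepsilon\to0}N(\varepsilon)/\ln(1/\varepsilon)\le1/r.
$$

Let $r\to E(\kappa,s)$ in both bounds. ∎

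## VI. Examples and Discussions

### A. Constant Learning Rates

Let $D$ be the exterior of a disc with real center $c$ and radius $R<c$ that contains $I$ in its interior. Then $\psi(u)=c-R/u$ and $\rho=R/c$, and (5) is gradient descent with learning rate $1/c$. Identity (13) in Appendix A gives

$$
c_\lambda(G_D)=\frac{\lambda^2}{R^2-(c-\lambda)^2}. \tag{9}
$$

For a single eigenvalue $\lambda$, the choice $c=\lambda/\zeta$ and $R=c\sqrt{1-\zeta}$ has cost $s$ and $\rho^2=1-\zeta$. This is the learning rate of [1].

### B. Gaussian Least Squares

Let $\mathbf A=\mathbf X^T\mathbf X/n$, where $\mathbf X\in\mathbb R^{n\times B}$ has independent standard Gaussian entries and $B/n\to\gamma\in(0,1)$. The law of $\mathbf A$ is rotation invariant. Its spectral distribution converges almost surely to the Marchenko–Pastur law $\nu_\gamma$, and its extreme eigenvalues converge to $(1\pm\sqrt\gamma)^2$ [18]. The density of $\nu_\gamma$ vanishes only at the endpoints, like a square root, so $\nu_\gamma$ is regular. Theorem 2 thus applies conditionally on the eigenvalues.

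**Corollary 1 (Closed-Form Optimum):** With $\zeta=s/(1+s)$,

$$
e^{-2E_{\nu_\gamma}(s)}=1-\zeta(1-\gamma)=\frac{1+s\gamma}{1+s}. \tag{10}
$$

The filter of the optimal domain is

$$
\mathbf w_{t+1}=\mathbf w_t+\big(1-\zeta(1-\gamma)\big)(\mathbf w_t-\mathbf w_{t-1})-\zeta\big(\hat{\mathbf g}_t-(1-\zeta)\hat{\mathbf g}_{t-1}\big), \tag{11}
$$

with $\mathbf w_{-1}=\mathbf w_0$ and $\hat{\mathbf g}_{-1}=0$. When tuned to any $s'\in(0,s)$ and run at SNR $s$, it achieves the exponent $E_{\nu_\gamma}(s')$ for all large $B$.

*Proof:* See Appendix F. ∎

At $\zeta=1$, (11) is the heavy-ball method, in agreement with the noiseless average-case theory of [19]. At $\gamma=0$, it reduces to the update of [1].

### C. Joint Effect of Noise and Conditioning

**Corollary 2 (Explicit Bounds):** For all $\kappa>1$ and $s>0$,

$$
1-\frac{4\zeta\sqrt\kappa}{(1+\sqrt\kappa)^2}\ \le\ e^{-2E(\kappa,s)}\ \le\ 1-\frac{\zeta}{\sqrt\kappa}. \tag{12}
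$$

Moreover, $E(\kappa,s)\to\frac12\ln(1+s)$ as $\kappa\to1$, and $E(\kappa,s)\to G_I(0)$ as $s\to\infty$. For $\kappa\ge2$, the round complexity as $\varepsilon\to0$ is

$$
\Theta\big(\sqrt\kappa\,(1+1/s)\ln(1/\varepsilon)\big)
$$

with universal constants, with or without Assumption 2.

*Proof:* Take $\gamma=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$ and rescale $\nu_\gamma$ to $I$. Since $E(\kappa,s)\le E_{\nu_\gamma}(s)$, (10) gives the left inequality.

The accelerated method in [5] satisfies $\mathbb E[f(\mathbf w_t)-f(\mathbf w^*)]=O((1-\zeta/\sqrt\kappa)^t)$, uniformly in $B$, under Assumption 1 and unbiased noise of variance at most $\|\mathbf g_t\|^2/s$. Markov's inequality and Theorem 1 give the right inequality. That guarantee does not use Assumption 2, and the lower bound uses only quadratics. This proves the last claim.

The limit as $\kappa\to1$ follows from the left inequality and from (9), using the disc designed for any $s'<s$. For the limit as $s\to\infty$, use $\max\{G_I-\delta,0\}$, whose costs are bounded on $I$. ∎

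The noiseless limit and the channel capacity, taken separately, would allow an exponent of order $\min\{1/\sqrt\kappa,s\}$ at low SNR. Corollary 2 shows that the true order is their product.

As an example, take $\kappa=100$ and an SNR of 0 dB. The contraction factor guaranteed in [1] is $0.995$. The optimal worst-case factor lies between $0.834$ and $0.95$. For Gaussian least squares, the optimal factor is $101/121\approx0.835$.

### D. Scope

The converse concerns the transceiver (1), in which clients send scaled current gradients. It does not cover local training or coding with client memory. Like the classical first-order lower bounds, it requires the dimension to be large compared with the number of rounds.

The achievability results require an SNR bounded away from zero. They do not cover clients whose local gradients stay nonzero at $\mathbf w^*$. Under fading, Theorem 2(b) bounds the exponent in terms of the average SNR, but we do not claim that this bound is tight.

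## VII. Conclusion

We determined the optimal dimension-free convergence exponent of data-aware AGA at a fixed SNR for smooth, strongly convex losses with Lipschitz Hessians. It is obtained by adding linear SNR constraints to the extremal problem that defines the Chebyshev rate. Time-invariant filters approach this exponent, and no server rule exceeds it. For high-dimensional Gaussian least squares, both the exponent and the filter have closed forms.

## Appendix A: Proof of Lemma 1

For $\lambda\in I'$ and $|u|<1$, define

$$
H_\lambda(u)=\frac1{\psi(u)-\lambda}=\sum_{j\ge1}h_j(\lambda)u^j,\qquad
U_\lambda(u)=\frac{1+\lambda H_\lambda(u)}{1-u/\rho}.
$$

The numerator of $U_\lambda$ vanishes at $u=\rho$. Both functions are therefore analytic and bounded in the unit disc, uniformly in $\lambda\in I'$. The Littlewood–Paley identity and the substitution $z=\psi(u)$ give

$$
\lambda^2\sum_jh_j(\lambda)^2=\frac{2\lambda^2}{\pi}\int_{|u|<1}|H_\lambda'(u)|^2\ln\frac1{|u|}\,dA(u)=c_\lambda(G_D). \tag{13}
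$$

Put $\mathbf n_t=\sigma_t\boldsymbol\xi_t$. For a sequence $\mathbf x_t$, write $\tilde{\mathbf x}(u)=\sum_t\rho^{-t}\mathbf x_tu^t$. As formal power series, (5) reads

$$
\tilde{\mathbf e}=\frac{\mathbf e_0}{1-u/\rho}+\frac{\mathbf A\tilde{\mathbf e}+\tilde{\boldsymbol\Delta}+\tilde{\mathbf n}}{\psi(u)}.
$$

Solving on each eigenspace of $\mathbf A$ gives

$$
\tilde{\mathbf e}=U_{\mathbf A}\mathbf e_0+H_{\mathbf A}\tilde{\boldsymbol\Delta}+H_{\mathbf A}\tilde{\mathbf n}. \tag{14}
$$

Fix a horizon $T$ and define the norm

$$
\|\mathbf x\|_\rho^2=\sum_{t\le T}\rho^{-2t}\mathbb E\|\mathbf x_t\|^2.
$$

Let $X=\|\mathbf A\mathbf e\|_\rho$, which is finite when $\mathbb E\|\mathbf e_0\|^2$ is finite. Multiply (14) by $\mathbf A$. By Parseval's identity and causality, the first two terms have norms at most $C_1(\mathbb E\|\mathbf e_0\|^2)^{1/2}$ and $C_1\delta X$, where $C_1$ depends only on $D$ and $I'$.

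The $\mathbf n_t$ are martingale differences with conditional covariance $\sigma_t^2\mathbf I/B$. By (13), the squared norm of the third term is at most

$$
\sum_{t\le T}\rho^{-2t}\,\mathbb E\sigma_t^2\int\lambda^2\sum_jh_j(\lambda)^2\,d\nu_{\mathbf A}
\le\theta^2\|\mathbf g\|_\rho^2\le\theta^2(1+\delta)^2X^2.
$$

Thus

$$
X\le C_1(\mathbb E\|\mathbf e_0\|^2)^{1/2}+\big(C_1\delta+\theta(1+\delta)\big)X.
$$

Choose $\delta$ so that the last coefficient is less than one. The resulting bound on $X$ is independent of $T$, and $\mathbf A\succeq(\min I')\mathbf I$. The lemma follows.

## Appendix B: Proof of Lemma 2

We use the following theorem of Hedenmalm and Shimorin [17].

*Let $\Omega$ be a complete, simply connected, real-analytic Riemannian surface of negative curvature, with area measure $m$, and fix $z_0\in\Omega$. There are precompact Jordan domains $D_t\ni z_0$, $t>0$, with real-analytic boundaries, such that*

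$$
m(D_t)\,\phi(z_0)\le\int_{D_t}\phi\,dm \tag{15}
$$

*for every bounded subharmonic $\phi$ on $D_t$. These Hele-Shaw domains are the images of the discs centered at the origin under a diffeomorphism from the plane onto $\Omega$ that sends the origin to $z_0$.*

*1) The Metric:* On $\Omega=\widehat{\mathbb C}\setminus I$, take the conformal metric with area element

$$
dm=\frac2\pi\Big(\int\frac{\lambda^2}{|z-\lambda|^4}\,d\nu(\lambda)\Big)dA(z).
$$

Then $c_\nu(V)=\int V\,dm$. Up to a constant, the density is $\|k_z\|^2_{L^2(\nu)}$, where $k_z(\lambda)=\lambda/(z-\lambda)^2$ is holomorphic in $z$. The density is positive and real-analytic. With primes denoting derivatives in $z$,

$$
\partial\bar\partial\ln\|k_z\|^2=\frac{\|k_z\|^2\|k_z'\|^2-|\langle k_z,k_z'\rangle|^2}{\|k_z\|^4}>0.
$$

The inequality is strict because $\nu$ is not a point mass. The same computation applies at infinity, using the coordinate $x=1/z$ and the kernel $\lambda/(1-\lambda x)^2$. Hence the curvature is negative.

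At a small distance $d$ from $I$, regularity of $\nu$ bounds the density below by a constant multiple of $d^{-2}$. Every path tending to $I$ has infinite length, so the metric is complete. The theorem applies with $z_0=0$.

*2) Choice of the Domain:* Consider the Green function of $D_t$ between $0$ and $\infty$, taken to be zero when $\infty\notin D_t$. It is continuous in $t$, since the boundaries vary smoothly. It vanishes for small $t$ and tends to $G_I(0)$ as the domains exhaust $\Omega$. Thus some $D=D_t$ contains infinity and has $G_D(0)=r$.

*3) Optimality:* Let $V\in\mathcal V$. The function $V-G_D$ is subharmonic and bounded above on $D\setminus\{\infty\}$, so it extends subharmonically to $D$. Apply (15) to its truncations from below and pass to the limit. This gives

$$
c_\nu(V)\ge c_\nu(G_D)+m(D)\big(V(0)-r\big)+\int_{\Omega\setminus D}V\,dm. \tag{16}
$$

Therefore $G_D$ minimizes $c_\nu$ over $\mathcal V_r$.

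*4) Uniqueness and Symmetry:* If $V$ is any minimizer, (16) forces $V(0)=r$ and $V=0$ almost everywhere outside $D$. The submean inequality gives $V=0$ outside $\overline D$. A segment is not thin at its endpoint [20, Sec. 3.8], so approaching $\partial D$ along exterior normals gives $V=0$ on $\partial D$.

By upper semicontinuity and the maximum principle, $V-G_D\le0$ in $D$. Equality holds at the interior point $0$, so $V=G_D$.

Finally, $z\mapsto G_D(\bar z)$ is also a minimizer. Hence $D$ is symmetric, and therefore admissible.

## Appendix C: Proof of Lemma 3

Let $0<r\le G_I(0)$. The set $\mathcal V_r$ is convex, and its members satisfy $0\le V\le G_I$. Every sequence in it has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [21, Sec. 3.2]. Averaging over shrinking discs shows that the limit also satisfies $0\le V\le G_I$ and $V(0)\ge r$. Thus $\mathcal V_r$ is compact.

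Let $\nu_0$ be the uniform probability measure on $I$. For $\delta\ge0$ and probability measures $\nu$ on $I$, put

$$
\Phi(V)=\sup_{\lambda\in I}c_\lambda(V)+c_{\delta\nu_0}(V),\qquad
h(\nu)=\min_{V\in\mathcal V_r}c_{\nu+\delta\nu_0}(V).
$$

Each functional $c_\lambda+c_{\delta\nu_0}$ is an increasing limit of continuous linear functionals, obtained by truncating the height and support of its kernel. All the costs are thus lower semicontinuous, and the minima are attained.

Apply Fan's minimax theorem [22] to the compact convex set $\mathcal V_r$ and the convex hull of these truncated functionals. Every functional in that hull is dominated by some $c_{\nu+\delta\nu_0}$, which is in turn at most $\Phi$. Therefore

$$
\min_{\mathcal V_r}\Phi=\sup_\nu h(\nu). \tag{17}
$$

*1) Proof of (a):* Scaling down a feasible function in (2) gives a member of $\mathcal V_r$ with $\sup_\lambda c_\lambda<s$. Choose $\delta>0$ small enough that $\min\Phi<s$, and let $V^*$ attain this minimum.

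Every measure $\nu+\delta\nu_0$ is regular. By Lemma 2, $h(\nu)$ is the infimum of $c_{\nu+\delta\nu_0}(G_D)$ over admissible domains with $G_D(0)=r$. Each of these functions of $\nu$ is weakly continuous. Hence $h$ is upper semicontinuous and has a maximizer $\nu^*$. By (17),

$$
c_{\nu^*+\delta\nu_0}(V^*)\le\Phi(V^*)=h(\nu^*).
$$

The uniqueness in Lemma 2 shows that $V^*=G_D$ for an admissible $D$ with $G_D(0)=r$. Its costs are at most $\Phi(V^*)<s$.

*2) Proof of (b):* If $r>G_I(0)$, take $\nu_0$. Otherwise use $\delta=0$. Since $r>E(\kappa,s)$, the left side of (17) exceeds $s$, so $h(\nu)>s$ for some $\nu$. For small $a>0$, the regular measure $\nu'=(1-a)\nu+a\nu_0$ still has $c_{\nu'}>s$ on $\mathcal V_r$. Hence $E_{\nu'}(s)\le r$.

## Appendix D: Proof of Lemma 4

Condition on the private and external randomness, and let

$$
\Theta=(\mathbf A,\mathbf w^*,\boldsymbol\xi_0,\ldots,\boldsymbol\xi_{T-1}).
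$$

An orthogonal matrix acts on $\Theta$ by conjugating $\mathbf A$ and rotating the vectors. Let $\mathcal G_t$ be the orthogonal group fixing $\mathcal M_t$ pointwise.

*1) Conditional Invariance:* We claim that the law of $\Theta$, given the observations before round $t$, is $\mathcal G_t$-invariant. This holds at $t=0$.

Suppose it holds at $t$. The observations determine $\mathbf u_t$, $\mathbf w_t$, and $s_t$. The subgroup $\mathcal G'\subset\mathcal G_t$ fixing $\mathbf u_t$ also fixes $\mathbf w_t$. Acting on $\Theta$ by an element of $\mathcal G'$ therefore rotates $\hat{\mathbf g}_t$ and preserves $\|\mathbf g_t\|$.

Averaging over the compact group $\mathcal G'$ gives an equivariant version of the conditional law of $\Theta$ given this new observation. That version is invariant under the subgroup fixing $\hat{\mathbf g}_t$, which is $\mathcal G_{t+1}$. This proves the claim.

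*2) Inner Products:* Fix a polynomial $q$. The matrices $q(\mathbf A)$ have bounded norm, and $B^{-1}\operatorname{tr}q(\mathbf A)\to\int q\,d\nu$. We show that, for $\mathbf v,\mathbf v'\in\mathcal S$,

$$
\mathbf v^Tq(\mathbf A)\mathbf v'\longrightarrow\mathbf 1\{\mathbf v=\mathbf v'\}\int q\,d\nu \tag{18}
$$

in probability, uniformly over server rules. For $\mathbf w^*$ and the noise vectors, this follows from independence, since the variances are $O(1/B)$.

Now let $\mathbf v=\mathbf u_t$, and let $\mathbf v'$ be $\mathbf w^*$, a noise vector, or $\mathbf u_j$ with $j\le t$. By step 1, the law of the inner product is unchanged if $\mathbf u_t$ is replaced by a conditionally independent uniform unit vector in $\mathcal M_t^\perp$. This space has dimension at least $B-2T$.

For $\mathbf v'\ne\mathbf u_t$, the inner product thus has mean square $O(1/B)$. For $\mathbf v'=\mathbf u_t$, its conditional mean is $B^{-1}\operatorname{tr}q(\mathbf A)+O(T/B)$ and its conditional variance is $O(1/B)$. This proves (18).

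*3) Conclusion:* Let $\pi_0,\ldots,\pi_{T+1}$ be the orthonormal polynomials of $\nu$. By (18), the Gram matrix of the finitely many vectors $\pi_k(\mathbf A)\mathbf v$ converges to the identity. Its smallest eigenvalue exceeds $1-\delta$ with probability tending to one, and this event implies (6).

## Appendix E: Proof of Lemma 5

*1) A Uniform Bound:* By Markov's polynomial inequality, a nonnegative polynomial of degree at most $2T$ stays above half its maximum over $I$ on a subinterval of length at least $|I|/(16T^2)$. By regularity, its maximum is at most a constant times $T^4$ times its $\nu$-integral. Hence (7) gives

$$
\|\mathbf R(\lambda)\mathbf b\|^2+\|\mathbf R(\lambda)\mathbf Q\|_F^2\le\Gamma:=C_1ST^4\qquad(\lambda\in I),
$$

where $C_1\ge1$ depends only on $\nu$.

Let $\mathbf i_T$ be the last coordinate vector, and define

$$
\tau=\frac1{2(1+L)\Gamma},\qquad q(z)=\tau\,\mathbf i_T^T\mathbf R(z)\mathbf b,\qquad V(z)=\frac1T\ln^+|q(z)|.
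$$

The polynomial $q$ has degree at most $T$, satisfies $|q|\le1/2$ on $I$, and has $q(0)=\tau b_T$. In particular, $V\in\mathcal V$.

*2) A Rank-One Perturbation:* For $|\omega|=1$, put $\mathbf N_\omega=\mathbf I-\tau\omega\,\mathbf b\,\mathbf i_T^T$. Since $\det(\mathbf I+z\mathbf Q)=1$,

$$
\det(\mathbf N_\omega+z\mathbf Q)=1-\omega q(z).
$$

Let $z_j(\omega)$ be the roots of this polynomial, with multiplicity. None lies in $I$.

For $\lambda\in I$, set $\mathbf M=\lambda(\mathbf N_\omega+\lambda\mathbf Q)^{-1}\mathbf Q$. The identity

$$
1-\omega q(z)=\big(1-\omega q(\lambda)\big)\det\Big(\mathbf I+\frac{z-\lambda}{\lambda}\mathbf M\Big)
$$

shows that the nonzero eigenvalues of $\mathbf M$ are $\lambda/(\lambda-z_j(\omega))$. The Sherman–Morrison formula gives

$$
\mathbf M=\lambda\mathbf R(\lambda)\mathbf Q+\frac{\lambda\tau\omega}{1-\omega q(\lambda)}\,\mathbf R(\lambda)\mathbf b\,\mathbf i_T^T\mathbf R(\lambda)\mathbf Q.
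$$

The last term has Frobenius norm at most $2L\tau\Gamma\le1$. By Schur's inequality, the squared moduli of the eigenvalues of $\mathbf M$ sum to at most $\|\mathbf M\|_F^2$. Thus

$$
\sum_j\frac{\lambda^2}{|\lambda-z_j(\omega)|^2}\le\big(\lambda\|\mathbf R(\lambda)\mathbf Q\|_F+1\big)^2. \tag{19}
$$

*3) Identification of the Cost:* Let $\mathbb E_\omega$ denote averaging over the unit circle, so that $\mathbb E_\omega\ln|1-\omega q(z)|=TV(z)$. Apply Jensen's formula to $1-\omega q$ on the circle $|z-\lambda|=x$, and average over $\omega$. Since $V(\lambda)=0$,

$$
\frac T{2\pi}\int_0^{2\pi}V(\lambda+xe^{i\varphi})\,d\varphi=\mathbb E_\omega\sum_j\ln^+\frac{x}{|\lambda-z_j(\omega)|}.
$$

Multiply by $4\lambda^2x^{-3}$ and integrate over $x>0$. Using $\int_0^\infty x^{-3}\ln^+(x/a)\,dx=1/(4a^2)$, we obtain

$$
Tc_\lambda(V)=\mathbb E_\omega\sum_j\frac{\lambda^2}{|\lambda-z_j(\omega)|^2}.
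$$

Together with (19), (7), and Minkowski's inequality, this gives $c_\nu(V)\le(\sqrt S+1)^2/T$. Definition (3) now bounds $V(0)$. Since $|b_T|\le\tau^{-1}e^{TV(0)}$, the lemma follows.

## Appendix F: Proof of Corollary 1

Write $\nu=\nu_\gamma$. Its Cauchy transform $\chi(z)=\int(z-\lambda)^{-1}d\nu$ satisfies the Marchenko–Pastur equation [18]

$$
z=\frac1\chi+\frac1{1-\gamma\chi}. \tag{20}
$$

Put $y=\sqrt\gamma\,\big(1+(1-\gamma)\chi\big)$. Then

$$
z=\frac{(1-\gamma)^2y}{(y-\sqrt\gamma)(1-\sqrt\gamma\,y)}. \tag{21}
$$

The reciprocal of (21) is an affine function of $y+1/y$. It follows that (21) maps $|y|<1$ conformally onto $\Omega$, sending $0$ to $0$ and $\sqrt\gamma$ to $\infty$.

For nonreal $z$, we have $\int|z-\lambda|^{-2}d\nu=-\operatorname{Im}\chi/\operatorname{Im}z$. Taking imaginary parts in (20) gives

$$
F(z):=\int\frac{|z|^2}{|z-\lambda|^2}\,d\nu
=\frac{|1+(1-\gamma)\chi|^2}{|1-\gamma\chi|^2-\gamma|\chi|^2}
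=\frac{1-\gamma}{\gamma}\,\frac{|y|^2}{1-|y|^2}.
$$

The measure $m$ of Appendix B is the Laplacian of $F$ divided by $2\pi$. It is therefore rotation invariant in $y$. Every domain $D=\{|y|<a\}$ with $\sqrt\gamma<a<1$ is admissible and satisfies (15), and hence (16). For this domain, $\rho=\sqrt\gamma/a$.

Since $\psi/(\psi-\lambda)=1+\lambda H_\lambda$, Parseval's identity and (13) show that $1+c_\nu(G_D)$ is the mean of $F\circ\psi$ over the unit circle. Thus

$$
1+c_\nu(G_D)=\frac{1-\gamma}{\gamma}\,\frac{a^2}{1-a^2}.
$$

Choose $a$ so that $c_\nu(G_D)=s$. By (16), $G_D$ attains $E_\nu(s)$. Solving for $\rho^2=\gamma/a^2$ gives (10).

In the coordinate $y$, the Riemann map is $y=a(\rho-u)/(1-\rho u)$. Substituting $u=\rho x$ into (21) gives

$$
-\frac1{\psi(\rho x)}=\frac{\zeta x\,\big(1-(1-\zeta)x\big)}{(1-x)(1-\rho^2x)}.
$$

With this generating function, (5) becomes (11). The domain designed for $s'<s$ has cost $s'$, so Lemma 1 proves the last assertion, as in Theorem 2(a).
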